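# Decentralized Learning in General-Sum Games: An $L_{R-I}$ Lagging Anchor Algorithm with Long Memory

Claude

*Autonomous unpublished manuscript*

***Abstract*— We ask which games the $L_{R-I}$ lagging anchor algorithm can solve when the memory of the anchor is chosen freely. We give one anchor with which the strategies converge to a Nash equilibrium, with probability arbitrarily close to one and from every fully mixed start, in every game without positive feedback. These games include all two-player zero-sum games, open sets of general-sum games, and Jordan's game. Each player observes only its own action and reward.**

## I. Introduction

In decentralized learning, each player adjusts a mixed strategy using only its own actions and rewards. The linear reward-inaction ($L_{R-I}$) algorithm is a basic rule of this kind [2]. It can learn pure equilibria, but it does not settle at mixed ones. Lu and Schwartz [1] added Dahl's lagging anchor [3], which pulls the strategy toward an exponentially weighted average of its past values. By linearizing the associated ODE, they showed that this stabilizes the equilibrium of a two-player two-action zero-sum game.

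Nothing requires the average to be exponential. We therefore ask how the anchor should weight the past, and which games become solvable when it does so well.

General-sum games are the real test. Hart and Mas-Colell [5] used Jordan's three-player matching pennies game [4] to show that uncoupled dynamics without memory cannot stabilize equilibria in general. Shamma and Arslan [6] overcame this with auxiliary states. Toonsi and Shamma [7] stabilized every regular fully mixed equilibrium, also with bandit feedback. However, these guarantees are local, and the rule is designed for the game at hand.

Global convergence to a Nash equilibrium is known for zero-sum games [8], [9] and, with payoff-vector feedback, for harmonic games [10]. Leslie and Collins [11] treat Jordan's and Shapley's games with a separate time scale for each player, and Gao and Pavel [12] treat hypomonotone games, but both obtain smoothed equilibria. Regret testing [13] converges in almost every game. It does so by random search over the strategy space, not by gradual reinforcement.

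In this paper we keep the reinforcement term of [1] and change only the averaging weights and the step sizes. The main contributions are

- A fixed anchor that gives global convergence to an exact equilibrium in all games without positive feedback, for any number of players and actions and with no tuning to the rewards. The proof covers the stochastic algorithm itself and identifies its whole trajectory (Theorem 1).
- An exact description of these games for two players, and a graph condition for many players (Theorem 2).
- Limits on what any anchor can do, including a proof that long memory is needed for a fixed anchor (Theorem 3).

We use several known ideas. The trajectory turns out to be a weighted form of Harsanyi's logarithmic path [14], which also appears as a path of replicator-mutator equilibria [15]. The absence of positive feedback adapts the $P_0$ condition of interior-point methods [16], and its graph form is Thomas's rule [17]. Power-law memory is known to widen the stability sector of a linear system [18], and it was used to model reinforcement learning in [19]. To our knowledge, it is new that long memory makes a payoff-based learner follow an interior-point path.

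## II. Decentralized Learning in General-Sum Matrix Games

There are $N$ players with finite action sets and reward functions $R_i$, scaled to lie in $(0,1]$. Let $X$ be the set of mixed strategy profiles. Let $V$ be the space of vectors $v=(v^i_c)$ with $\sum_c v^i_c=0$ for each $i$. Norms are Euclidean.

As in [1], $d^i_c(p)$ is the expected reward of player $i$ for action $c$. Put
$$g^i_c(p)=d^i_c(p)-\sum_j p^i_jd^i_j(p),\qquad F^i_c(p)=p^i_c\,g^i_c(p). \tag{1}$$
A profile is a Nash equilibrium (NE) exactly when all $g^i_c\le0$. Let $J(p):V\to V$ be the derivative of $F$, and let $M(p)$ be the derivative of $d$. Then
$$(Jv)^i_c=g^i_cv^i_c+p^i_c\big[(Mv)^i_c-\kappa_i\big], \tag{2}$$
where $\kappa_i$ does not depend on $c$. A NE $p^*$ is *regular* if $J(p^*)$ is invertible.

### A. Learning Automata with Lagging Anchors

At time $k$ the players draw their actions independently from $p(k)$. If player $i$ takes action $c$ and receives $r^i(k)$, its reinforcement is $H^i(k)=r^i(k)(e_c-p^i(k))$. The conditional mean of $H(k)$ is $F(p(k))$, so $\xi(k)=H(k)-F(p(k))$ is a bounded martingale difference.

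An *anchor rule* adds to the $L_{R-I}$ step $\eta_kH(k)$ a pull toward some average of the player's past strategies:
$$p(k+1)=\sum_{j=0}^k w_{kj}\,p(j)+\eta_kH(k). \tag{3}$$
The coefficients are deterministic, nonnegative and common to the players, with $\sum_jw_{kj}=1$ and $\eta_k\le w_{kk}$. These conditions keep $p(k)$ in $X$.

The exponential anchor leads to the ODE
$$\dot p=F(p)+\gamma(\bar p-p),\qquad \dot{\bar p}=\gamma(p-\bar p),$$
with $\gamma=1$ in [1]. Each eigenvalue $\mu$ of $J(p^*)$ contributes the roots of $\lambda^2+(2\gamma-\mu)\lambda-\gamma\mu=0$. An imaginary root $\lambda=\mathrm i\gamma\omega$ requires
$$\mu=\gamma\,\frac{\omega^2+\mathrm i\omega(2+\omega^2)}{1+\omega^2},$$
and hence $\operatorname{Re}\mu\le|\mu|/3$. A real $\mu>0$ gives a positive root. By continuity, the NE is unstable for every $\gamma>0$ whenever $\operatorname{Re}\mu>|\mu|/3$. This happens in Table I(a) for $N\ge3$, where $N=3$ is Jordan's game, and in Table I(b).

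**TABLE I. Two examples, each with the uniform profile as its NE**

| (a) $N$-player matching pennies | (b) A two-player game |
|---|---|
| Player $i\ge2$ wins by matching player $i-1$. Player 1 wins by differing from player $N$. A win pays $1$ and a loss pays $1/2$. | $R_1=\frac13\begin{bmatrix}2&3&1\\1&2&3\\3&1&2\end{bmatrix},\ R_2=\frac13\begin{bmatrix}1&2&3\\3&1&2\\2&3&1\end{bmatrix}$ |
| Eigenvalue $\mu=\frac14e^{\mathrm i\pi/N}$ | Eigenvalue $\mu=27^{-1/2}e^{\mathrm i\pi/3}$ |

### B. Games without Positive Feedback

A nonzero $v\in V$ is *self-reinforcing* at $p$ if, for every player $i$,
$$v^i_c>0>v^i_j\quad\Longrightarrow\quad (M(p)v)^i_c>(M(p)v)^i_j .$$
In words, the joint change $v$ makes every action that gains probability more attractive relative to every action that loses probability. A game has *no positive feedback* if there is no self-reinforcing direction at any $p\in X$. Theorem 2 shows that both games in Table I have this property. Table II compares the available guarantees.

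**TABLE II. Comparison of learning algorithms**

| Algorithm | Games | Convergence | Limit |
|---|---|---|---|
| Exponential anchor [1] | $2\times2$ zero-sum | local, for the ODE | NE |
| Regularized methods [8], [9] | zero-sum | global | NE |
| Multiple time scales [11] | include Table I(a) | global | smoothed NE |
| Higher-order rules [7] | rule designed per game | local | NE |
| Regret testing [13] | generic | global, by search | NE |
| Long-memory anchor | no positive feedback | global | NE |

## III. Long-Memory $L_{R-I}$ Lagging Anchor Algorithm

### A. The Algorithm and Its Convergence

For a probability measure $\nu$ on $(0,1/4]$, define
$$t_k=\int\prod_{j=1}^k\Big(1-\frac bj\Big)\,\nu(db),\qquad w_k=t_k-t_{k+1}.$$
The sequence $t_k$ decreases from $1$ to $0$. Put $\gamma=1-w_0$, and put $p(k)=p(0)$ for $k<0$. The algorithm for player $i$ is
$$\begin{aligned}p^i(k+1)&=p^i(k)+\eta_kH^i(k)+\gamma\big(\bar p^i(k)-p^i(k)\big),\\ \bar p^i(k)&=\frac1\gamma\sum_{j\ge1}w_j\,p^i(k-j).\end{aligned} \tag{4}$$
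We use two versions, each with a single parameter $0<\eta\le1/16$.

- *Logarithmic anchor:* $\nu$ is uniform on $(0,1/4]$, and $\eta_k=\eta\,t_k\log(e/t_k)$.
- *Power-law anchor:* $\nu$ is the point mass at $\eta$, and $\eta_k=\eta\sqrt{t_k}$.

In both versions $\eta_k$ decreases from $\eta\le w_0$, so (4) is an anchor rule. Also, $\tau_k=\eta_k/t_k$ increases to infinity.

The total weight of $p(0)$ in (4) is $t_k$. Balancing this pull against the mean reinforcement suggests that $p(k)$ should be close to a solution of
$$p=p(0)+\tau F(p) \tag{5}$$
with $\tau=\tau_k$. We call a fully mixed $p(0)$ *admissible* if (5) has a continuous solution $P:[0,\infty)\to X$ such that $I-\sigma J(P(\tau))$ is invertible whenever $0\le\sigma\le\tau$. This places no restriction on nonreal eigenvalues.

***Theorem 1:*** Let $p(0)$ be any fully mixed profile in a game without positive feedback or, more generally, an admissible profile in any game. Then $P(\tau)$ converges to a NE $p^*$ as $\tau\to\infty$. Moreover, there are $K,\eta^*>0$ such that the following hold for all $\eta\le\eta^*$.

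- With the logarithmic anchor, with probability at least $1-K2^{-\eta^{-1/4}}$,
$$|p(k+1)-P(\tau_k)|\le(\eta t_k)^{1/4}\quad\text{for all }k\ge0, \tag{6}$$
and hence $p(k)\to p^*$. In games without positive feedback, the constants for this anchor depend only on $p(0)$ and the numbers of players and actions.
- Suppose that $J(p^*)$ has no eigenvalue in $[0,\infty)$. Then the power-law anchor also satisfies (6) with this probability, and (6) gives $|p(k)-p^*|=O(k^{-\eta/4})$. In games without positive feedback, the eigenvalue condition just says that $p^*$ is regular.

The first statement allows degenerate games, including games with a continuum of equilibria. We need two lemmas. Throughout, $K$ denotes constants that do not depend on $\eta$ or on time. Define
$$\Lambda(\tau)=\max_{0\le\sigma\le\tau'\le\tau}(1+\sigma)\,\big\|(I-\sigma J(P(\tau')))^{-1}\big\|\ \ge1 .$$

***Lemma 1:***

(a) In a game without positive feedback, every fully mixed $p(0)$ is admissible, and $J$ has no positive eigenvalue at any NE.

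(b) If $p(0)$ is admissible, then $P(\tau)$ converges to a NE $p^*$, and
$$\Lambda(\tau)\le K(1+\tau)^K,\qquad |P'(\tau)|\le K\Lambda(\tau)/(1+\tau).$$
In games without positive feedback, $K$ can be chosen independently of the rewards.

(c) If in addition $J(p^*)$ has no eigenvalue in $[0,\infty)$, then $\Lambda$ is bounded and $|P(\tau)-p^*|=O(1/\tau)$.

*Proof:* Let $\mathcal Z\subset[0,\infty)\times X$ be the solution set of (5). On $\mathcal Z$ we have $p^i_c(1-\tau g^i_c)=p^i_c(0)>0$. Hence $p$ is fully mixed and $\tau g^i_c<1$.

(a) Suppose that $(\tau,p)\in\mathcal Z$ and $v=\sigma J(p)v$, with $v\ne0$ and $0<\sigma\le\tau$. By (2),
$$(1-\sigma g^i_c)\,v^i_c=\sigma p^i_c\big[(Mv)^i_c-\kappa_i\big].$$
Since $1-\sigma g^i_c>0$, the direction $v$ is self-reinforcing, which is a contradiction. The same argument applies at a NE for every $\sigma>0$, because there $g\le0$.

By the implicit function theorem, the projection $\mathcal Z\to[0,\infty)$ is a local homeomorphism. It is proper, so it is a covering. There is one point over $\tau=0$, so $\mathcal Z$ is the graph of a continuous $P$.

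(b) The graph of $P$ is closed in $\mathcal Z$, and it is open in $\mathcal Z$ by the implicit function theorem. It is thus a connected component of a semialgebraic set, so $P$ and $\Lambda$ are semialgebraic. A semialgebraic function of one variable is eventually monotone and grows at most polynomially [20]. This gives the limit $p^*$ and the bound on $\Lambda$. The inequality $g^i_c<1/\tau$ shows that $p^*$ is a NE. Differentiating (5) gives $P'=(I-\tau J)^{-1}F(P)$, and hence the bound on $P'$.

The games of a given size with rewards in $[0,1]$ and no positive feedback form a compact semialgebraic set. Indeed, having a self-reinforcing direction is an open condition on the rewards. The proof of (a) applies to all these games. By compactness, the supremum of $\Lambda(\tau)$ over them is finite. It is semialgebraic in $\tau$, so it too grows at most polynomially.

(c) With $a=\sigma/(1+\sigma)$ we have $(1+\sigma)(I-\sigma J)^{-1}=((1-a)I-aJ)^{-1}$. At $p^*$ this inverse exists for all $a\in[0,1]$, so it is uniformly bounded near $p^*$. Hence $\Lambda$ is bounded. Since $J(p^*)$ is invertible, $|P(\tau)-p^*|\le K|F(P(\tau))|\le K/\tau$ for large $\tau$. ∎

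We next record some properties of the weights. By the binomial series,
$$\phi(z):=1-\sum_{j\ge0}w_jz^{j+1}=(1-z)\sum_{k\ge0}t_kz^k=\int(1-z)^b\,\nu(db). \tag{7}$$
For $x>0$ put
$$s(x)=\int x^{-b}\,\nu(db),\qquad \beta(x)=-xs'(x)=\int b\,x^{-b}\,\nu(db).$$
For $k\le n$ and $x\le x'$ we have
$$t_n\le s(n+1)\le2t_n,\qquad \frac{t_k}{t_n}\le\sqrt{\frac{n+1}{k+1}},\qquad \beta(x)\le\Big(\frac{x'}x\Big)^{1/4}\beta(x'). \tag{8}$$
The first bound follows from $-a-a^2\le\log(1-a)\le-a$ for $0\le a\le1/4$. The second follows from $(1-1/(4j))^2\ge j/(j+1)$, and the third from $b\le1/4$.

For the power-law anchor, $\beta=\eta s$. For the logarithmic anchor and $x>1$, we have $s(x)=4(1-x^{-1/4})/\log x$ and $\beta(x)\le4/\log^2x$. So for that anchor
$$\beta(x)\le Ks(x)^2\ \ (x\ge1/3),\qquad t_n\le\frac K{\log(n+2)},\qquad \Lambda(\tau_n)\le K\log^K(e/t_n). \tag{9}$$

Now fix a time $n$ and write
$$q=P(\tau_n),\qquad B=\eta_nJ(q),\qquad \Lambda_n=\Lambda(\tau_n),$$
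$$G(z)=(\phi(z)I-zB)^{-1}=\sum_{m\ge0}G_mz^m .$$
The matrices $G_m$ are deterministic, and $G_0=I$. They give the response of the algorithm, linearized at $q$, to a disturbance $m$ steps earlier. The next lemma shows that this response decays even if $J(q)$ has eigenvalues in the right half-plane.

***Lemma 2:*** In either case of Theorem 1, for all small $\eta$, all $1\le m\le n$ and $x=m+1$,
$$\|G_m\|\le K\Lambda_n^2\,\frac{\beta(x)}{x\,(s(x)+\eta_n)^2}. \tag{10}$$

*Proof:* We use a keyhole contour, as in singularity analysis [21]. Let $\Omega$ be the region $|z|\le2$, $|1-z|\ge1/x$, cut along $[1+1/x,2]$. We include both edges of the cut.

For $z\in\Omega$ put $x'=1/|1-z|\in[1/3,x]$ and $\zeta=s(x')$. By (8), $\zeta\ge s(x)\ge t_n$, so $\eta_n/\zeta\le\tau_n$. The definition of $\Lambda$ gives
$$\|(\zeta I-B)^{-1}\|\le\Lambda_n/(\zeta+\eta_n). \tag{11}$$
We claim that $G(z)$ exists on $\Omega$ and satisfies
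$$\|G(z)\|\le K\Lambda_n/(s(x)+\eta_n). \tag{12}$$

Let $K_0=1+8\max_X\|J\|$. Suppose first that $\zeta>K_0\eta_n$. Since $b\le1/4$, we have $\operatorname{Re}\phi(z)\ge\zeta/\sqrt2$, while $\|zB\|\le\zeta/4$. Hence $\|G(z)\|\le3/\zeta$, which implies (12).

Suppose now that $\zeta\le K_0\eta_n$. Write $\phi(z)I-zB=\zeta I-B+E$. Since $|\phi(z)-\zeta|\le\pi\beta(x')$ and $|1-z|\le3\zeta$, (11) gives
$$\|E\|\,\|(\zeta I-B)^{-1}\|\le\Lambda_n\big(\pi\beta(x')/\zeta+K\eta_n\big).$$
For the power-law anchor this is at most $K\eta$, because $\Lambda$ is bounded. For the logarithmic anchor it is at most $K\Lambda_n\eta_n\le K\eta$, by (9). For small $\eta$, a Neumann series proves (12).

Let $C=(s(x)I-B)^{-1}$, which satisfies (11) with $\zeta=s(x)$. Then
$$G(z)-C=G(z)\big[(s(x)-\phi(z))I+(z-1)B\big]C .$$
For complex $a$ with $|a|\ge1$ we have $|a^b-1|\le b|\log a||a|^{b}\le Kb|a|$. Taking $a=x(1-z)$ gives $|s(x)-\phi(z)|\le Kx\beta(x)|1-z|$. Also $\eta_n\le w_0=\beta(1)\le x\beta(x)$. Therefore
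$$\|G(z)-C\|\le K\Lambda_n^2\,\frac{x\beta(x)\,|1-z|}{(s(x)+\eta_n)^2}.$$

Since $m\ge1$, Cauchy's formula gives $G_m=\frac1{2\pi\mathrm i}\oint_{\partial\Omega}(G(z)-C)z^{-x}dz$. It remains to check that $\oint|1-z||z|^{-x}|dz|\le Kx^{-2}$. On the small circle, $|z|^{-x}\le4$, $|1-z|=1/x$, and the length is $2\pi/x$. Each edge of the cut contributes at most $\int_0^1a2^{-ax}da$. The outer circle contributes at most $K2^{-x}$. ∎

*Proof of Theorem 1:* By Lemma 1, it remains to prove (6) and the rate. For $0\le k\le n$ put
$$x=n-k+1,\qquad \delta_k=\frac{x}{\sqrt{(n+1)(k+1)}},\qquad \theta_n=\frac{\eta_n\beta(n+1)}{(s(n+1)+\eta_n)^2}.$$
By (8) and the monotonicity of $\eta_k$ and $\tau_k$,
$$\eta_n\le\eta_k\le t_k\tau_n=\eta_n\frac{t_k}{t_n},\qquad \frac{t_j}{t_n}\le1+2\delta_k\quad(j\in\{k-1,k\},\ j\ge0). \tag{13}$$

We first derive three estimates from Lemma 2, with sums over $0\le k\le n$:
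$$\eta_n\sum\|G_{n-k}\|\le K\Lambda_n^2, \tag{14}$$
$$\eta_n\sum\|G_{n-k}\|\,\delta_k\le K\Lambda_n^2(\theta_n+\eta_n), \tag{15}$$
$$\sum\eta_k^2\|G_{n-k}\|^2\le K\Lambda_n^4\eta_n^2. \tag{16}$$
The terms with $k=n$ satisfy these bounds because $G_0=I$ and $\delta_n\le1$.

For (14), the fraction in (10) is at most $4\int_x^{x+1}-s'(a)(s(a)+\eta_n)^{-2}da$. These integrals sum to at most $1/\eta_n$.

For (15), by (8) each term with $k<n$ is at most $K\Lambda_n^2\theta_n(n+1)^{-1/4}x^{-1/4}(k+1)^{-1/2}$. We then use $\sum x^{-1/4}(k+1)^{-1/2}\le K(n+1)^{1/4}$.

For (16), the bounds $\beta\le s$ and $s(x)\ge x^{-1/4}$ give $\|G_{n-k}\|\le K\Lambda_n^2x^{-3/4}$. By (8) and (13), $\eta_k^2\le\eta_n^2(1+x/(k+1))$. Finally, $x^{-1/2}(k+1)^{-1}\le x^{-3/2}+(k+1)^{-3/2}$, so the sum is bounded as claimed.

We now bound the noise $W_n=\sum_{k\le n}G_{n-k}\eta_k\xi(k)$. By (16) and Azuma's inequality in each coordinate,
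$$|W_n|\le K\Lambda_n^2\,\eta^{-1/8}\eta_n\sqrt{\log(n+2)} \tag{17}$$
fails with probability at most $K(n+2)^{-\eta^{-1/4}}$. So (17) holds for all $n$ with probability at least $1-K2^{-\eta^{-1/4}}$. We work on this event.

Put $\epsilon_k=(\eta t_k)^{1/4}$, and assume that (6) holds for all indices below $n$. Set $y(0)=0$, and $y(k)=p(k)-q$ for $k\ge1$. Since $p(0)-q=-\tau_nF(q)$, equation (4) becomes
$$y(k+1)=\sum_{j=0}^kw_{k-j}\,y(j)+By(k)+f(k)+\eta_k\xi(k),$$
where
$$f(k)=\eta_kF(p(k))-t_k\tau_nF(q)-By(k).$$
Taking generating functions gives
$$y(n+1)=\sum_{k=0}^nG_{n-k}f(k)+W_n. \tag{18}$$

Since $\delta_0\ge1$, (13) gives $|f(0)|\le K\eta_n\delta_0$. For $1\le k\le n$, (13) and Taylor's theorem give $|f(k)|\le K\eta_n(|y(k)|^2+\delta_k)$. By Lemma 1(b) and (13),
$$|P(\tau_{k-1})-q|\le K\Lambda_n\log(\tau_n/\tau_{k-1})\le K\Lambda_n\delta_k .$$
As $X$ is bounded, the same bound holds for the square of the left side. The induction hypothesis now gives
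$$|y(k)|^2\le2\epsilon_{k-1}^2+K\Lambda_n\delta_k\le2\epsilon_n^2+K\Lambda_n\delta_k .$$
Thus $|f(k)|\le K\Lambda_n\eta_n(\epsilon_n^2+\delta_k)$ for all $k\le n$. Substituting (14), (15) and (17) into (18), we obtain
$$|p(n+1)-P(\tau_n)|\le K\Lambda_n^3\Big(\epsilon_n^2+\theta_n+\eta^{-1/8}\eta_n\sqrt{\log(n+2)}\Big). \tag{19}$$

*Case 1: Logarithmic anchor*

By (9), $\theta_n\le K\eta_n$, and the right side of (19) is at most
$$K(\eta t_n)^{1/2}\log^K(e/t_n)\le K\eta^{1/4}\epsilon_n .$$

*Case 2: Power-law anchor*

Here $\Lambda_n\le K$. With $a=s(n+1)/\eta_n\le2\sqrt{t_n}/\eta$, we have
$$\theta_n=\frac{\eta a}{(1+a)^2}\le\eta\sqrt a\le K\eta^{1/4}\epsilon_n .$$
Since $t_n\le(n+1)^{-\eta}$, we also have $\sqrt{t_n}\log(n+2)\le K/\eta$. So the last term of (19) is at most $K\eta^{1/8}\epsilon_n$.

In both cases the right side of (19) is at most $\epsilon_n$ once $\eta$ is below a threshold that does not depend on $n$. This proves (6) by induction. In Case 2, Lemma 1(c) gives $|p(n+1)-p^*|\le\epsilon_n+K/\tau_n=O(n^{-\eta/4})$.

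In Case 1, the constants depend only on Lemma 1(b), the dimension, and bounds on $F$ and its first two derivatives. This gives the stated uniformity in the rewards. ∎

### B. Games Covered by the Algorithm

In a two-player game, index both reward matrices by (action of player 1, action of player 2). For a set $S$ of actions with smallest element $s_0$, let $Q_S$ be the matrix with columns $e_c-e_{s_0}$, $c\in S\setminus\{s_0\}$. For $|S|=|T|\ge2$ put
$$u_{ST}(R)=\det(Q_S^{\mathsf T}RQ_T).$$
For a $2\times2$ game this is the number $u=r_{11}-r_{12}-r_{21}+r_{22}$ of [1].

***Theorem 2:***

(a) A two-player game has no positive feedback if and only if $u_{ST}(R_1)\,u_{ST}(-R_2)\ge0$ for all such $S$ and $T$.

(b) Let every player have two actions, and let $D_i=d^i_1-d^i_2$. Suppose that each derivative $\partial D_i/\partial p^j_1$ is nonnegative throughout $X$ or nonpositive throughout $X$. Unless it is identically zero, draw an arc $j\to i$ with that sign. If every directed cycle has an odd number of negative arcs, the game has no positive feedback.

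*Proof:* (a) Here $Mv=(R_1v^2,R_2^{\mathsf T}v^1)$. For a nonzero vector $h\ge0$ put
$$\Sigma_h=\operatorname{diag}(h)-hh^{\mathsf T}/|h|_1,\qquad h_S=\prod_{c\in S}h_c .$$
Then $(\Sigma_hy)_c=h_c(y_c-\kappa)$, where $\kappa$ is the $h$-weighted mean of $y$. So any nonzero solution of
$$v^1=\Sigma_hR_1v^2,\qquad v^2=\Sigma_{h'}R_2^{\mathsf T}v^1 \tag{20}$$
is self-reinforcing.

Conversely, let $v$ be self-reinforcing. Then both $v^1$ and $v^2$ are nonzero. Choose $\kappa$ strictly separating the values $(R_1v^2)_c$ with $v^1_c>0$ from those with $v^1_c<0$. Set $h_c=v^1_c/((R_1v^2)_c-\kappa)$ if $v^1_c\ne0$, and $h_c=0$ otherwise. Since $\sum_cv^1_c=0$, the first equation of (20) holds. Define $h'$ in the same way. Thus positive feedback is equivalent to the vanishing, for some $h$ and $h'$, of
$$\Delta(h,h')=\det(I-\Sigma_hR_1\Sigma_{h'}R_2^{\mathsf T}).$$

For matrices $Y,Y'$ with $m$ columns, the Schur complement and Cauchy–Binet formulas give
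$$|h|_1\det(Y^{\mathsf T}\Sigma_hY')=\det\big([\mathbf 1\ Y]^{\mathsf T}\operatorname{diag}(h)[\mathbf 1\ Y']\big)=\sum_{|S|=m+1}h_S\det(Y^{\mathsf T}Q_S)\det(Q_S^{\mathsf T}Y').$$
In terms of compound matrices, $\wedge^m\Sigma_h=\sum_S(h_S/|h|_1)(\wedge^mQ_S)(\wedge^mQ_S)^{\mathsf T}$. Using $\det(I-A)=\sum_m(-1)^m\operatorname{tr}\wedge^mA$, we get
$$\Delta(h,h')=1+\sum_{|S|=|T|\ge2}\frac{h_Sh'_T}{|h|_1|h'|_1}\,u_{ST}(R_1)\,u_{ST}(-R_2).$$
If all the products are nonnegative, then $\Delta\ge1$. If the product for $(S,T)$ is negative, take $h=a\mathbf 1_S$ and $h'=a\mathbf 1_T$. As $a$ goes from $0$ to $\infty$, $\Delta$ goes from $1$ to $-\infty$, so it vanishes somewhere.

(b) Let $v$ be self-reinforcing, and write $v_i=v^i_1$. If $v_i\ne0$, then $v_i\sum_j(\partial D_i/\partial p^j_1)v_j>0$. So some arc $j\to i$ has $v_j\ne0$ and has the sign of $v_iv_j$. Following such arcs backward gives a cycle whose signs multiply to $+1$, which is a contradiction. ∎

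Part (a) covers all two-player zero-sum games. It also covers an open set of general-sum games around each zero-sum game whose numbers $u_{ST}$ are nonzero, since only their signs matter. In Table I(b), the products for $2\times2$ subgames are $0$ or $1$, and the product for the full game is positive.

Part (b) covers Table I(a) for every $N$. It also covers the asymmetric versions, in which each player has its own rewards for the two ways of winning.

### C. Limits of Lagging Anchors

The next theorem shows that the condition on real eigenvalues and the long memory are both needed.

***Theorem 3:*** Let $p^*$ be a NE of any game, and let $J^*=J(p^*)$.

(a) Suppose that $J^*$ has no eigenvalue in $[0,\infty)$. Then there is $L$ such that every fully mixed $p(0)$ near $p^*$ is admissible, with $|P(\tau)-p^*|\le L|p(0)-p^*|/(1+\tau)$.

(b) Suppose that $J^*$ has a positive eigenvalue. Then there is $c_0>0$ with the following property. For every $L$, there are fully mixed $p(0)\neq p^*$ arbitrarily near $p^*$ from which every anchor rule (3) satisfies
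$$\Pr\Big[p(k)\to p^*\ \text{ and }\ \sup_k|p(k)-p^*|\le L|p(0)-p^*|\Big]\le1-c_0 .$$

(c) Suppose that $J^*$ has an eigenvalue $\mu$ with argument $\alpha\in(0,\pi/2)$. Let $w_j\ge0$ be any weights with sum one and $\sum_{j\ge k}w_j=O(k^{-b})$ for some $b>2\alpha/\pi$. Then there are arbitrarily small $\eta>0$ for which the linearized mean recursion
$$y(k+1)=\sum_{j\ge0}w_jy(k-j)+\eta J^*y(k),\qquad k\in\mathbb Z,$$
has an exponentially growing solution.

*Proof:* (a) Take a small closed ball around $p^*$ on which $J$ has no eigenvalue in $[0,\infty)$. A solution of (5) in this ball satisfies
$$(I-\tau J^*)(p-p^*)=p(0)-p^*+\tau\,O(|p-p^*|^2).$$
As in Lemma 1(c), $\|(I-\tau J^*)^{-1}\|\le K/(1+\tau)$. If the ball is small, the quadratic term can be absorbed, which gives the stated bound. For $p(0)$ near $p^*$, no solution then lies on the boundary sphere. The covering argument of Lemma 1(a) applies to the solutions inside the ball.

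(b) Choose $\mu>0$ and a vector $\ell$, nonzero as a functional on $V$, with $\ell\cdot J^*v=\mu\,\ell\cdot v$ for all $v\in V$. Add a constant to each $\ell^i$ so that $\ell^i\cdot p^{*i}=0$.

We first show that the noise is nondegenerate in the direction $\ell$. If $\ell$ vanished on the support of $p^*$, then (2) would give $g^i_c=\mu>0$ wherever $\ell^i_c\ne0$. This is impossible at a NE. At $p^*$ we have $\ell\cdot\xi=\sum_ir^i\ell^i_{c_i}$, where $c_i$ is the action of player $i$. This has mean zero, and it is positive when each player takes the action in its support that maximizes $\ell^i$. By continuity, its conditional variance is bounded below near $p^*$.

Choose a unit vector $v\in V$ pointing from $p^*$ into the relative interior of $X$, with $\ell\cdot v\ne0$. Changing the sign of $\ell$ if necessary, assume $\ell\cdot v>0$. Let $p(0)=p^*+\epsilon v$ and $y(k)=\ell\cdot(p(k)-p^*)$. Then
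$$y(k+1)=\sum_jw_{kj}y(j)+\eta_k\big[\mu y(k)+\rho(k)+\ell\cdot\xi(k)\big],\qquad|\rho(k)|\le K|p(k)-p^*|^2 .$$
Solving this recursion for $y(n)-y(0)$ gives deterministic $\Gamma_{nk}\ge0$ with
$$y(n)-y(0)=\sum_{k<n}\Gamma_{nk}\big[\mu y(0)+\rho(k)+\ell\cdot\xi(k)\big].$$
Let $\mathcal E$ be the event $\sup_k|p(k)-p^*|\le L\epsilon$. For small $\epsilon$, we have $\mu y(0)+\rho(k)\ge0$ on $\mathcal E$.

Let $\xi'(k)=\ell\cdot\xi(k)$ when $|p(k)-p^*|\le L\epsilon$, and let $\xi'(k)$ be an independent random sign otherwise. Put $U_n=\sum_k\Gamma_{nk}\xi'(k)$, so that $y(n)\ge y(0)+U_n$ on $\mathcal E$. The $\xi'(k)$ are bounded martingale differences with conditional variances bounded below. Hence
$$\mathbb EU_n^4\le K\Big(\sum_k\Gamma_{nk}^2\Big)^2\le K(\mathbb EU_n^2)^2 .$$
If $U_n$ is not identically zero, Hölder's inequality and $\mathbb EU_n=0$ give
$$\frac{(\mathbb EU_n^2)^{3}}{\mathbb EU_n^4}\le(\mathbb E|U_n|)^2\le4\,\mathbb EU_n^2\,\Pr[U_n\ge0].$$
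So in all cases $\Pr[U_n\ge0]\ge c_0$, where $c_0>0$ does not depend on $n$, $L$ or the rule. Thus $\Pr[\mathcal E,\ y(n)<y(0)]\le1-c_0$ for every $n$. Since $y(0)>0$, Fatou's lemma proves the claim.

(c) We may assume $b<1$. Put $\psi(z)=z^{-1}(1-\sum_jw_jz^{j+1})$. If $\psi(z)$ equals $\eta\mu$ or $\eta\bar\mu$ with $0<|z|<1$, then $z^{-k}$ times an eigenvector is a growing solution. Suppose that this never happens for $\eta\le\eta^*$.

The function $\psi$ has no zero in the open unit disc, and it tends to $0$ as $z\to1$. Take a small disc internally tangent at $1$ on which $|\psi|<\eta^*|\mu|$. On this disc, $\psi$ is positive at real points and avoids the rays $\arg\psi=\pm\alpha$. So $|\arg\psi|<\alpha$ there, and $\operatorname{Re}\psi^{\pi/(2\alpha)}$ is a positive harmonic function.

Harnack's inequality gives $\psi(1-x)\ge x^{2\alpha/\pi}/K$ for small $x>0$. But the tail bound and the second equality in (7) give $\psi(1-x)=O(x^b)$. This is a contradiction. ∎

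Parts (a) and (b), together with Theorem 1, settle the local question for a regular NE. Some anchor rule learns it reliably from all nearby fully mixed starts, staying within a fixed multiple of the initial distance, if and only if $J^*$ has no positive eigenvalue. Whenever some anchor does so, the logarithmic anchor does.

In Table I(a) we have $\alpha=\pi/N$. By part (c), a fixed anchor that stabilizes all these games for all small constant steps cannot have a tail $O(k^{-b})$ for any $b>0$. The logarithmic anchor has a tail of order $1/\log k$.

## IV. Conclusion

The memory of the anchor determines which games the $L_{R-I}$ lagging anchor algorithm can solve. The exponential anchor of [1] is unstable in Jordan's game for every drawing factor. With a logarithmic anchor, the same reinforcement rule follows an interior-point path to an exact Nash equilibrium in every game without positive feedback.

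The guarantees are asymptotic. The players store their past strategies, and the transient grows at least exponentially in $1/\eta$. Theorem 3(c) shows that long memory is unavoidable for a fixed anchor, but we do not claim that our rates are optimal.

Games with positive feedback are covered only from admissible starts. One example is Shapley's game, in which, up to rescaling, $R_1$ is the $3\times3$ identity and $R_2$ is a cyclic permutation matrix. Its equilibrium has only nonreal eigenvalues, so Theorem 3(a) gives convergence from nearby starts. The behavior of the algorithm after the path (5) reaches a turning point remains open.

## References

[1] X. Lu and H. M. Schwartz, "Decentralized learning in two-player zero-sum games: A $L_{R-I}$ lagging anchor algorithm," in *Proc. American Control Conference*, 2011.

[2] P. Sastry, V. Phansalkar, and M. Thathachar, "Decentralized learning of Nash equilibria in multi-person stochastic games with incomplete information," *IEEE Trans. Syst., Man, Cybern.*, vol. 24, 1994.

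[3] F. A. Dahl, "The lagging anchor algorithm: Reinforcement learning in two-player zero-sum games with imperfect information," *Machine Learning*, vol. 49, 2002.

[4] J. S. Jordan, "Three problems in learning mixed-strategy Nash equilibria," *Games Econ. Behav.*, vol. 5, 1993.

[5] S. Hart and A. Mas-Colell, "Uncoupled dynamics do not lead to Nash equilibrium," *Amer. Econ. Rev.*, vol. 93, 2003.

[6] J. S. Shamma and G. Arslan, "Dynamic fictitious play, dynamic gradient play, and distributed convergence to Nash equilibria," *IEEE Trans. Autom. Control*, vol. 50, 2005.

[7] S. A. Toonsi and J. S. Shamma, "Higher-order uncoupled learning dynamics and Nash equilibrium," arXiv:2506.10874.

[8] K. Abe, K. Ariu, M. Sakamoto, K. Toyoshima, and A. Iwasaki, "Last-iterate convergence with full and noisy feedback in two-player zero-sum games," arXiv:2208.09855.

[9] C. Fiegel, P. Ménard, T. Kozuno, M. Valko, and V. Perchet, "Optimal last-iterate convergence in matrix games with bandit feedback using the log-barrier," arXiv:2604.15242.

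[10] D. Legacci, P. Mertikopoulos, C. Papadimitriou, G. Piliouras, and B. Pradelski, "No-regret learning in harmonic games: Extrapolation in the face of conflicting interests," in *Proc. NeurIPS*, 2024.

[11] D. S. Leslie and E. J. Collins, "Convergent multiple-timescales reinforcement learning algorithms in normal form games," *Ann. Appl. Probab.*, vol. 13, 2003.

[12] B. Gao and L. Pavel, "On passivity, reinforcement learning and higher-order learning in multi-agent finite games," arXiv:1808.04464.

[13] F. Germano and G. Lugosi, "Global Nash convergence of Foster and Young's regret testing," *Games Econ. Behav.*, vol. 60, 2007.

[14] J. C. Harsanyi, "Oddness of the number of equilibrium points: A new proof," *Int. J. Game Theory*, vol. 2, 1973.

[15] J. Bauer, M. Broom, and E. Alonso, "The stabilization of equilibria in evolutionary game dynamics through mutation: Mutation limits in evolutionary games," *Proc. R. Soc. A*, vol. 475, 2019.

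[16] M. Kojima, N. Megiddo, T. Noma, and A. Yoshise, *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*. Springer, 1991.

[17] C. Soulé, "Graphic requirements for multistationarity," *ComPlexUs*, vol. 1, 2003.

[18] D. Matignon, "Stability results for fractional differential equations with applications to control processing," in *Proc. Computational Engineering in Systems Applications*, 1996.

[19] I. Lubashevsky and S. Kanemoto, "Scale-free memory model for multiagent reinforcement learning. Mean field approximation and rock-paper-scissors dynamics," arXiv:0911.2406.

[20] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998, ch. 2.

[21] P. Flajolet and A. Odlyzko, "Singularity analysis of generating functions," *SIAM J. Discrete Math.*, vol. 3, 1990.
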